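\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newcommand{\bP}{{\bf P}}
\newcommand{\Pn}{{\bf P}_n}
\newcommand{\tP}{\widetilde{\bf P}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\tth}{\widetilde\theta}
\newcommand{\cI}{{\cal I}}
\newcommand{\cH}{{\cal H}}

\begin{document}

\title{A Short Proof of the Asymptotic Properties of Cumulative Probability
Models for Continuous Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

A cumulative probability model (CPM) gives each observed value of a continuous
outcome its own ordered category, so the number of parameters grows with the
sample size. Li, Tian, Zeng and Shepherd (2022) showed that when the outcome is
censored at two fixed bounds, the nonparametric maximum likelihood estimate is
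uniformly consistent, asymptotically Gaussian and efficient. Here we give a short,
self-contained proof of these results. We compare the estimate with a discrete
model whose outcome distribution is exactly the empirical one. The logarithms of
the jump sizes then cancel from the comparison, and consistency follows from
Pinsker's inequality. The limit distribution is obtained by linearization and the
Riesz representation theorem. The proof needs no control of individual jumps, no
subsequence argument and no Fredholm theory.

\section{Introduction}

A continuous outcome may follow a linear model only after a monotone
transformation that the analyst does not know. Cumulative probability models
(CPMs) estimate this transformation by a step function, together with the
regression coefficients, and can be fit with software for ordinal regression (Liu
et al., 2017). There is one jump for each distinct outcome value, so parametric
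likelihood theory does not apply.

Estimates of this kind were first understood in survival analysis. The method of
Murphy (1994, 1995) was extended to the proportional odds model by Murphy et al.\
(1997) and to general transformation models by Zeng and Lin (2007, 2010), and it
remains in use (Bellach and Kosorok, 2026). It extracts a convergent subsequence
by Helly's theorem, uses the score equations to describe the jumps of the
estimate, and identifies the limit by a Kullback--Leibler argument. Asymptotic
normality is then obtained by inverting an information operator with Fredholm
theory.

Li et al.\ (2022) adapted this method to CPMs with outcomes censored at a lower
and an upper bound. Much of their proof concerns the jumps. They analyze the
score equations in each tail to bound the estimated transformation. They next show
that every jump is $O(n^{-1})$, using a second subsequence and a divergent integral
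to keep a random denominator away from zero. They then construct an auxiliary step
function and prove that the ratios of the two sets of jumps converge uniformly.
The bound on the jumps is needed again for the limit distribution, along with the
Fredholm alternative and uniqueness for an integral equation.

In this paper, we prove the two theorems of Li et al.\ (2022) without any of these
steps. The main observation is that the troublesome term of the log-likelihood,
the logarithm of the jump size, does not involve the covariates. It therefore has
the same mean under the empirical distribution as under any model that reproduces
the empirical distribution of the outcome. Such a model can be written down
explicitly, and comparing the estimate with it proves consistency directly. Three
smaller observations remove the other steps. Boundedness of the estimate follows
from $\log x\le x$. The limit distribution involves only the sum of the jumps,
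which telescopes. Finally, a direction in the parameter space can be recovered
from its score by one integration, which bounds the information from below.

Several ingredients come from earlier work. Our comparison transformation, a
latent quantile function applied to the empirical distribution function, is the
kind of rank score used by Cuzick (1988); see also Kowal and Wu (2023). We have not
seen it used to cancel the jump sizes in a likelihood comparison. Bounding a
divergence by an empirical process is a standard route to consistency (van de
Geer, 1993). The score directions and the linearization follow Murphy (1995) and
Li et al.\ (2022). Riesz representers are used for efficiency by Shen (1997), and
the Sturm--Liouville form of the information in transformation models is classical
(Bickel et al., 1993; Bickel and Ritov, 1997).

\section{Method}
\subsection{Cumulative Probability Models}

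Let $Y^*$ be a continuous outcome and $Z$ a $p$-dimensional covariate vector that
includes an intercept. Given a known distribution function $G$ with density $g$,
the CPM is
\begin{equation}
  \text{P}(Y^*\le y\mid Z)=G\{A(y)-\beta^TZ\},
\end{equation}
where $A$ is non-decreasing and right continuous, and is normalized by $A(0)=0$.
We identify the parameter $\theta=(\beta,A)$ with the function
\[
  \theta(y,z)=A(y)-\beta^Tz ,
\]
and write $\theta_0=(\beta_0,A_0)$ for its true value.

\subsection{Cumulative Probability Models on Censored Data}

Fix $L<0<U$ such that $Y^*$ falls below $L$, between $L$ and $U$, and above $U$,
each with positive probability. We observe $n$ independent copies $(Y_i,Z_i)$ of
$(Y,Z)$, where $Y=\min\{\max(Y^*,L),U\}$. An observation is uncensored if
$L<Y_i<U$.

From now on $A$ is a function on $[L,U]$, with the conventions $A(L-)=A(L)$ and
$A(U)=A(U-)$. Its jump at $y$ is $\Delta A(y)=A(y)-A(y-)$. Let $\Theta_n$ be the
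set of $\theta$ for which $A$ is a step function with a positive jump at each
uncensored $Y_i$ and no other jumps. Each $\theta\in\Theta_n$ defines a
conditional probability mass function on $\{L,U,Y_1,\ldots,Y_n\}$,
\begin{equation}
  p_\theta(y\mid z)=
  \begin{cases}
    G\{\theta(L,z)\}, & y=L;\\
    G\{\theta(y,z)\}-G\{\theta(y-,z)\}, & L<y<U;\\
    1-G\{\theta(U,z)\}, & y=U.
  \end{cases}
\end{equation}
The nonparametric maximum likelihood estimate $\hth=(\widehat\beta,\widehat A)$
is any maximizer of $\prod_i p_\theta(Y_i\mid Z_i)$ over $\theta\in\Theta_n$ with
$\beta$ in a compact set $B$. A maximizer exists once both $L$ and $U$ have been
observed, because the likelihood is continuous and tends to zero when a jump tends
to zero or to infinity.

\subsection{Asymptotic Results}

We work under the conditions of Li et al.\ (2022).

\begin{condition}
  The density $g$ is positive and has two continuous derivatives. For some $M>0$,
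  $xg'(x)<0$ whenever $|x|\ge M$. Moreover, $g/(1-G)$ has a positive lower limit
  at $+\infty$, and $g/G$ has a positive lower limit at $-\infty$.
\end{condition}
\begin{condition}
  $Z$ is bounded, $E(ZZ^T)$ is non-singular, and $\beta_0\in B$. In particular,
  there is an $m$ such that almost surely $|\beta^TZ|\le m$ for all $\beta\in B$.
\end{condition}
\begin{condition}
  $A_0$ has a continuous derivative.
\end{condition}

Because $Z$ includes an intercept, we have expressed its non-degeneracy through
$E(ZZ^T)$. The proofs of Li et al.\ apply the bound $m$ to $\widehat\beta$ and, for
the limit distribution, set the score to zero in every direction. We make this
explicit through the set $B$ and, in Theorem 2, by taking $\beta_0$ in its
interior. A remark in Section A.1 shows that both theorems also hold when $\beta$
is not constrained at all.

\begin{theorem}
  If Conditions 1--3 hold, then almost surely
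  \[
    \|\widehat\beta-\beta_0\|+\sup_{y\in[L,U]}|\widehat A(y)-A_0(y)|\rightarrow0 .
  \]
\end{theorem}

The proof is in Section A.1. Its core is inequality (A.7), which bounds a
Kullback--Leibler divergence by a quantity that contains no logarithms of jump
sizes.

For a function $k$ on $[L,U]$, let $\|k\|_V$ be the sum of $\sup|k|$ and the total
variation of $k$, and let $BV[L,U]=\{k:\|k\|_V\le1\}$. Let $lin(BV[L,U])$ be the
space of bounded linear functionals on $BV[L,U]$, with the supremum norm. (The
term $\sup|k|$ is needed for this norm to be finite, since constants have no
variation.) A transformation $A$ is regarded as the functional
$k\mapsto\int k\,dA$.

\begin{theorem}
  If Conditions 1--3 hold and $\beta_0$ is interior to $B$, then
  $n^{1/2}(\widehat\beta-\beta_0,\widehat A-A_0)$ has a tight, mean-zero Gaussian
  weak limit in $R^p\times lin(BV[L,U])$. The limiting covariance matrix of
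  $n^{1/2}(\widehat\beta-\beta_0)$ equals the semiparametric efficiency bound.
\end{theorem}

The proof is in Section A.2. Weak convergence and the symbols $o_p$ and $O_p$ are
understood in terms of outer probability (van der Vaart and Wellner, 1996).

\section{Discussion}

We have obtained the consistency, limit distribution and efficiency of the
censored CPM from one likelihood comparison and one linearization. The outside
results used are Pinsker's inequality, the Riesz representation theorem, and the
Glivenko--Cantelli and Donsker properties of functions of bounded variation. The
log-likelihood need not be concave, and the argument applies to every maximizer.

The proof also uses less than is assumed. Of Condition 3 it needs only the
continuity of $A_0$. When $B$ is compact it does not use the two lower limits in
Condition 1, so both theorems extend to heavy-tailed links such as the Cauchy.
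Those limits serve only to remove the constraint on $\beta$.

Censoring remains essential to the argument, since it keeps $\hth$ in a range
where $g$ is bounded away from zero. We have not treated uncensored CPMs or the
estimation of the asymptotic variance.

\section{Appendix}

Let $\bP$ be the distribution of $(Y,Z)$ and $\Pn$ the empirical distribution.
Both $\bP$ and $E$ integrate over a new observation with the sample held fixed.
The letters $c$ and $C$ denote positive constants that depend on neither $n$ nor
the sample. Let $\chi(y)=I(L<y<U)$. For $w(y,z)=a(y)-b^Tz$ with $a(0)=0$ and
$a(U)=a(U-)$, let $\|w\|=\|b\|+\sup|a|$. We use three standard facts.

First, for any finite signed measure $\mu$ on $[L,U]$,
\[
  \Big|\int k\,d\mu\Big|\le\|k\|_V\sup_{\text{intervals }J}|\mu(J)|. \tag{A.1}
\]
This holds because $k-k(L)$ is the difference of two non-decreasing functions
that start at zero and whose total increase is the variation of $k$, and each of
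them is a mixture of indicators of intervals.

Second, for $w$ as above,
\[
  \|w\|\le C\sup_{L\le y<U}E|w(y,Z)|. \tag{A.2}
\]
Indeed, $E|w(0,Z)|=E|b^TZ|$ is a norm on $R^p$ by Condition 2, and
$|a(y)|\le E|w(y,Z)|+E|b^TZ|$.

Third, let $\phi_y$ be a locally Lipschitz function that depends on $y$ only
through whether $y=L$, $L<y<U$ or $y=U$. Then for any $R<\infty$ the class
\[
  \big\{(y,z)\mapsto\phi_y(a_1(y),\ldots,a_j(y),z):\
  \|a_1\|_V,\ldots,\|a_j\|_V\le R\big\} \tag{A.3}
\]
is Glivenko--Cantelli and Donsker. The ball $\{\|a\|_V\le R\}$ is covered by
$\exp(C/\epsilon)$ brackets of $L_2(\bP)$-size $\epsilon$ (van der Vaart, 1998,
Example 19.11). A Lipschitz map preserves this bound, and the bound implies both
properties (ibid., Theorems 19.4 and 19.5). The $a_i$ may be constants, such as
the coordinates of $\beta$.

\subsection*{A.1 Proof of Theorem 1}

We construct a comparison model and use it to show that (I) $\|\hth\|$ is bounded
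and (II) $\|\hth-\theta_0\|\to0$. All statements hold almost surely for large $n$.
In particular, the uncensored $Y_i$ are distinct.

Let $q_y$ be $G$, $g$ or $1-G$ according as $y=L$, $L<y<U$ or $y=U$. Define
\[
  \rho_y(x,t)=\log\int_0^1q_y(x-st)\,ds,\qquad
  r_\theta(y,z)=\rho_y\{\theta(y,z),\Delta A(y)\}.
\]
Each $\rho_y$ is twice continuously differentiable on $R^2$. For
$\theta\in\Theta_n$, equation (2) becomes
\[
  \log p_\theta(y\mid z)=\chi(y)\log\Delta A(y)+r_\theta(y,z), \tag{A.4}
\]
with $0\log0=0$. We normalize the log-likelihood as
$l_n(\theta)=\Pn(\log p_\theta+\chi\log n)$.

The function $K(x)=E\,G(x-\beta_0^TZ)$ is a Lipschitz, strictly increasing map of
$R$ onto $(0,1)$, and $\text{P}(Y\le y)=K\{A_0(y)\}$ for $L\le y<U$. With $F_n$
the empirical distribution function of the $Y_i$, define $\tth\in\Theta_n$ by
\[
  \tth(y,z)=K^{-1}\{F_n(y)\}-\beta_0^Tz,\qquad L\le y<U,
\]
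where the constant $K^{-1}\{F_n(0)\}$ is absorbed in the intercept. The
Glivenko--Cantelli theorem gives $\|\tth-\theta_0\|\to0$. Let $\tP$ be the
distribution under which $Z$ has its true law and $Y$ given $Z$ has mass function
$p_{\tth}$. Since $E\,G\{\tth(y,Z)\}=F_n(y)$ for $L\le y<U$,
\begin{center}
  \emph{$Y$ has the same marginal distribution under $\tP$ as under $\Pn$.}
\end{center}

Subtracting the constant $K^{-1}\{F_n(0)\}\to0$ from $\tth$ gives an element of
$\Theta_n$ with coefficient $\beta_0\in B$, and by (A.4) it changes $l_n$ by
$o(1)$. Also, $r_{\tth}$ is bounded, and the jumps of $\tth$ are at least $c/n$
because $K$ is Lipschitz. Hence
\[
  l_n(\hth)\ge l_n(\tth)-o(1)\ge-C. \tag{A.5}
\]

\medskip\noindent
Proof of (I): Let $\bar g(x)=\sup_{|t|\le m}g(x-t)$. As $g$ is monotone in each
tail, $\int\bar g\le1+2(M+m)\sup g<\infty$. Let $\theta\in\Theta_n$ with
$\beta\in B$. For uncensored $Y_i$, the probability $p_\theta(Y_i\mid Z_i)$ is at
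most the integral of $\bar g$ over $(A(Y_i-),A(Y_i)]$, and these intervals are
disjoint. Using $\log x\le x$ and summing over the uncensored observations,
\[
  \frac1n\sum\log\{np_\theta(Y_i\mid Z_i)\}\le\sum p_\theta(Y_i\mid Z_i)
  \le\int\bar g .
\]
Therefore
\[
  l_n(\theta)\le C+\Pn(Y=L)\log G\{A(L)+m\}
  +\Pn(Y=U)\log[1-G\{A(U)-m\}]. \tag{A.6}
\]
Both logarithms are negative, and both proportions have positive limits. So (A.5)
and (A.6) give $-C\le\widehat A(L)\le\widehat A(U)\le C$.

\medskip\noindent
Proof of (II): By (A.5), $\Pn\log(p_{\tth}/p_{\hth})\le o(1)$. Thus
\[
  \tP\log\frac{p_{\tth}}{p_{\hth}}
  \le(\tP-\Pn)\log\frac{p_{\tth}}{p_{\hth}}+o(1)
  =(\tP-\Pn)(r_{\tth}-r_{\hth})+o(1). \tag{A.7}
\]
The equality holds because the first term of (A.4) depends on $y$ alone, and
$\tP-\Pn$ vanishes on such functions.

Let $\theta$ be $\hth$ or $\tth$. By (I) and monotonicity, $\|A\|_V$ and
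$\|\Delta A\|_V$ are at most $C$. So $r_\theta$ lies in a fixed class of the form
(A.3), and $(\Pn-\bP)r_\theta\to0$. Also $\|r_\theta(\cdot,z)\|_V\le C$, so
applying (A.1) conditionally on $Z$ gives
$|(\tP-\bP)r_\theta|\le C\|\tth-\theta_0\|\to0$. Hence the right-hand side of
(A.7) tends to zero.

Pinsker's inequality says that the Kullback--Leibler divergence between two
distributions is at least twice the squared difference of the probabilities they
give to any event. Apply it to $\{Y\le y\}$ conditionally on $Z$. Since $g\ge c$
on the range of $\hth$ and $\tth$, we obtain from (A.2)
\[
  \tP\log\frac{p_{\tth}}{p_{\hth}}
  \ge2\sup_{L\le y<U}E\big[G\{\hth(y,Z)\}-G\{\tth(y,Z)\}\big]^2
  \ge c\,\|\hth-\tth\|^2 .
\]
Thus $\|\hth-\tth\|\to0$, and so $\|\hth-\theta_0\|\to0$. \hfill$\square$

\medskip\noindent
\emph{Remark (unconstrained $\beta$).} If $B=R^p$, only step (I) changes. Take
$m=C\|\beta\|$ in the definition of $\bar g$, so that
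$\int\bar g\le t=C(1+\|\beta\|)$ with $t\ge1$, and use $\log x\le\log t+x/t$ in
place of $\log x\le x$. The lower limits in Condition 1 give
$\log G(x)\le C-cx^-$ and $\log\{1-G(x)\}\le C-cx^+$, where
$x^\pm=\max(\pm x,0)$. Then (A.6) is replaced by
\[
  l_n(\theta)\le C+\log(1+\|\beta\|)-c\,\Pn\psi_\theta,\qquad
  \psi_\theta=I(Y=L)\,\theta(L,Z)^-+I(Y=U)\,\theta(U,Z)^+ .
\]
Here $\psi_\theta$ is a Lipschitz, positively homogeneous function of
$(\beta,A(L),A(U))$ on the cone $A(L)\le0\le A(U)$. Its mean is zero only if
$A(U)\le\beta^TZ\le A(L)$ almost surely, that is, only at the origin. The uniform
law of large numbers on the unit sphere of this cone gives
$\Pn\psi_\theta\ge c\|\theta\|$ for all $\theta$. Hence $\|\theta\|\le C$ whenever
$l_n(\theta)\ge l_n(\tth)$. A maximizer therefore exists, and every maximizer has
$\widehat\beta$ in a fixed ball, to which the theorems apply.

\subsection*{A.2 Proof of Theorem 2}

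We (I) linearize the score equations, (II) invert the resulting information form,
and (III) read off the limit.

Let $e_s(y)=I(s\le y)-I(s\le0)$, and write
$\int_0^yh\,dA=\int e_s(y)h(s)\,dA(s)$. For a direction $v=(b,h)$, where
$b\in R^p$ and $h$ is a function on $[L,U]$, define
\[
  v_\theta(y,z)=\int_0^yh\,dA-b^Tz,\qquad
  S_v(\theta)=\chi(y)h(y)+\lambda_y\{\theta(y,z)\}\,v_\theta(y,z),\qquad
  \lambda_y=q_y'/q_y .
\]
Each $\lambda_y$ is continuously differentiable. At the true value we abbreviate
$v_{\theta_0}$, $S_v(\theta_0)$, $\lambda_y(\theta_0)$ and $\lambda_y'(\theta_0)$
to $v_0$, $S_v$, $\lambda$ and $\lambda'$.

Given $Z$, the outcome has mass $G(\theta_0)$ at $L$, mass $1-G(\theta_0)$ at $U$,
and density $g(\theta_0)$ with respect to $dA_0$ in between. On $(L,U)$ the
product rule gives $S_v\,g(\theta_0)\,dA_0=d\{g(\theta_0)v_0\}$, while the two
atoms contribute $g(\theta_0)v_0$ at $L$ and $-g(\theta_0)v_0$ at $U$. So for any
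$h\in L_2(dA_0)$ and $L\le y<U$,
\[
  E\{S_vI(Y\le y)\mid Z\}=g\{\theta_0(y,Z)\}\,v_0(y,Z),\qquad
  E(S_v\mid Z)=0. \tag{A.8}
\]
Let $f(s)=E\,g\{\theta_0(s,Z)\}$. Then $f\ge c$ and $\|1/f\|_V\le C$. The
direction with $v_0\equiv1$ has $S_v=\lambda$, so (A.8) gives
\[
  \bP\{\lambda\,e_s(Y)\}=-f(s),\qquad L<s<U. \tag{A.9}
\]

\medskip\noindent
Proof of (I): Fix $R<\infty$. All remainders in this step are uniform over
$\|b\|+\|h\|_V\le R$. By Theorem 1, $\widehat\beta$ is eventually interior to $B$.
The path $\hth+\epsilon v_{\hth}$ multiplies the jumps by $1+\epsilon h$ and is
feasible for small $|\epsilon|$, so the derivative of $l_n$ along it vanishes. By
(A.4) and $\partial_x\rho_y(x,0)=\lambda_y(x)$, the derivative of $\log p_\theta$
along the path is $S_v(\hth)+O\{\Delta\widehat A(y)\}$. The jumps telescope:
$\Pn\Delta\widehat A=\{\widehat A(U)-\widehat A(L)\}/n$. Hence
\[
  \Pn S_v(\hth)=O(n^{-1}). \tag{A.10}
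\]

Write $\delta=\hth-\theta_0=D(y)-\gamma^Tz$, where $D=\widehat A-A_0$ and
$\gamma=\widehat\beta-\beta_0$. By (A.1), $v_{\hth}-v_0=\int_0^yh\,dD$ is
$O(\|\delta\|)$. Therefore, uniformly in $(y,z)$,
\[
  S_v(\hth)-S_v=\lambda'v_0\,\delta+\lambda\int_0^yh\,dD+o(\|\delta\|).
\]
By (A.9) and Fubini's theorem, the mean of the right-hand side is
$-\cI(v,\delta)+o(\|\delta\|)$, where
\[
  \cI(v,\delta)=\int fh\,dD-\bP(\lambda'v_0\,\delta). \tag{A.11}
\]
The functions $S_v(\hth)$ and $S_v$ lie in a fixed class of the form (A.3), and
their difference tends to zero uniformly. A Donsker class is asymptotically
equicontinuous (van der Vaart and Wellner, 1996, Section 2.1.2), so
$(\Pn-\bP)\{S_v(\hth)-S_v\}=o_p(n^{-1/2})$. Combining this with (A.10),
\[
  \cI(v,\delta)=\Pn S_v+o_p(n^{-1/2})+o(\|\delta\|). \tag{A.12}
\]

\medskip\noindent
Proof of (II): Definition (A.11) makes sense for every $\delta=D(y)-\gamma^Tz$ in
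which $D(0)=0$ and $dD$ is a finite signed measure on $(L,U)$. We show that for
each $(\nu,k)$ with $\|\nu\|\le1$ and $\|k\|_V\le1$ there is a direction
$v=v(\nu,k)$, with $\|b\|+\|h\|_V\le C$, such that
\[
  \cI(v,\delta)=\nu^T\gamma+\int k\,dD\qquad\text{for all such }\delta. \tag{A.13}
\]

Let $v=(b,h)$ and $w=(b^*,h^*)$ belong to $\cH=R^p\times L_2(dA_0)$. Since
$\lambda_y^2+\lambda_y'=q_y''/q_y$,
\[
  S_vS_w-(\chi hh^*-\lambda'v_0w_0)
  =\chi\lambda\,(hw_0+h^*v_0)+(q_y''/q_y)(\theta_0)\,v_0w_0 .
\]
The right-hand side has conditional mean zero given $Z$. Indeed, $(L,U)$
contributes $\int d\{g'(\theta_0)v_0w_0\}$, and the two atoms cancel the resulting
boundary values. Thus $\cI(v,w_0)=\bP(S_vS_w)$.

By (A.8), $E|v_0(y,Z)|\le C\,\bP|S_v|$, so (A.2) gives $\|v_0\|^2\le C\,\bP S_v^2$.
Since $\chi h=S_v-\lambda v_0$ and $f\ge c$, it follows that
\[
  \|b\|^2+\int h^2\,dA_0\le C\,\bP S_v^2 .
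\]
The reverse inequality is immediate from the definition of $S_v$. So $\cH$ is a
Hilbert space under the inner product $\bP(S_vS_w)$. By the Riesz representation
theorem there is a $v\in\cH$, with $\bP S_v^2\le C$, such that
\[
  \cI(v,w_0)=\bP(S_vS_w)=\nu^Tb^*+\int kh^*\,dA_0\qquad
  \text{for all }w\in\cH. \tag{A.14}
\]

Let $\xi(s)=\bP\{\lambda'v_0\,e_s(Y)\}$. Then $\|\xi\|_V\le C$, because
$s\mapsto e_s(y)$ has $\|\cdot\|_V$-norm at most $3$ and $\lambda'v_0$ is bounded.
By Fubini's theorem, (A.11) reads
\[
  \cI(v,\delta)=\gamma^T\bP(\lambda'v_0Z)+\int(fh-\xi)\,dD .
\]
Comparison with (A.14) shows that $\bP(\lambda'v_0Z)=\nu$ and that $h=(k+\xi)/f$
almost everywhere with respect to $dA_0$. Redefine $h$ by this formula at every
point, which changes neither $v_0$ nor $\xi$. Then $\|h\|_V\le C$, and the last
display is (A.13).

\medskip\noindent
Proof of (III): Substituting $v=v(\nu,k)$ in (A.12) gives, uniformly in $(\nu,k)$,
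\[
  \nu^T(\widehat\beta-\beta_0)+\int k\,d(\widehat A-A_0)
  =\Pn S_{v(\nu,k)}+o_p(n^{-1/2})+o(\|\hth-\theta_0\|). \tag{A.15}
\]
The functions $S_{v(\nu,k)}$ have mean zero by (A.8), and they lie in a class of
the form (A.3). So $n^{1/2}\Pn S_{v(\nu,k)}$ converges weakly to a tight,
mean-zero Gaussian process indexed by $(\nu,k)$. The choices $k(s)=\pm e_s(y)/3$
show that the supremum of the left-hand side of (A.15) is at least
$\|\hth-\theta_0\|/3$. Hence $\|\hth-\theta_0\|=O_p(n^{-1/2})$, and the last term
in (A.15) is $o_p(n^{-1/2})$. Restricting to $k=0$ and to $\nu=0$ now gives the
joint weak convergence in $R^p\times lin(BV[L,U])$.

For efficiency, note that the submodels $\theta_0+\epsilon w_0$ with continuous
$h^*$ have scores $S_w$, and $\nu^T\beta$ has derivative $\nu^Tb^*$ along them.
The closure of these scores is $\{S_w:w\in\cH\}$. By (A.15), the influence
function of $\nu^T\widehat\beta$ is $S_{v(\nu,0)}$, which lies in this closure. By
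(A.14), its inner product with $S_w$ is $\nu^Tb^*$, and by (A.8) it is orthogonal
to all scores for the distribution of $Z$. These properties define the efficient
influence function, whose variance is the efficiency bound (van der Vaart, 1998,
Section 25.3). \hfill$\square$

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{5pt}

Bellach A, Kosorok MR. Pseudo-likelihood regression for the marginal rate of
recurrent events with a competing terminal event. 2026. arXiv:2605.25934.

Bickel PJ, Klaassen CAJ, Ritov Y, Wellner JA. {\it Efficient and Adaptive
Estimation for Semiparametric Models}. 1993. Johns Hopkins University Press.

Bickel PJ, Ritov Y. Local asymptotic normality of ranks and covariates in
transformation models. In {\it Festschrift for Lucien Le Cam}. 1997. Springer.

Cuzick J. Rank regression. {\it Annals of Statistics}. 1988;16(4):1369--1389.

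Kowal DR, Wu B. Monte Carlo inference for semiparametric Bayesian regression.
2023. arXiv:2306.05498.

Li C, Tian Y, Zeng D, Shepherd BE. Asymptotic properties for cumulative
probability models for continuous outcomes. 2022. arXiv:2206.14426. A journal
version appeared in {\it Mathematics} in 2023; our comparisons refer to the arXiv
version.

Liu Q, Shepherd BE, Li C, Harrell FE. Modeling continuous response variables using
ordinal regression. {\it Statistics in Medicine}. 2017;36:4316--4335.

Murphy SA. Consistency in a proportional hazards model incorporating a random
effect. {\it Annals of Statistics}. 1994;22:712--731.

Murphy SA. Asymptotic theory for the frailty model. {\it Annals of Statistics}.
1995;23:182--198.

Murphy SA, Rossini AJ, van der Vaart AW. Maximum likelihood estimation in the
proportional odds model. {\it Journal of the American Statistical Association}.
1997;92:968--976.

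Shen X. On methods of sieves and penalization. {\it Annals of Statistics}.
1997;25:2555--2591.

van de Geer S. Hellinger-consistency of certain nonparametric maximum likelihood
estimators. {\it Annals of Statistics}. 1993;21:14--44.

van der Vaart AW. {\it Asymptotic Statistics}. 1998. Cambridge University Press.

van der Vaart AW, Wellner JA. {\it Weak Convergence and Empirical Processes}.
1996. Springer.

Zeng D, Lin DY. Maximum likelihood estimation in semiparametric regression models
with censored data. {\it Journal of the Royal Statistical Society, Series B}.
2007;69(4):507--564.

Zeng D, Lin DY. A general asymptotic theory for maximum likelihood estimation in
semiparametric regression models with censored data. {\it Statistica Sinica}.
2010;20:871--910.
\endgroup

\end{document}
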